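\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,sectsty}
\sectionfont{\large\sffamily\bfseries}
\subsectionfont{\normalsize\sffamily\bfseries}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cee}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\begin{document}

\title{\Large\sffamily\bfseries A short proof of the approximation guarantee\\ for cancer correlation clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The C$^3$ method of Hou, Emad, Puleo, Ma and Milenkovic groups mutated genes into clusters of bounded size by rounding a linear program. Its authors proved that the result costs at most nine times the optimum. We give a proof of this theorem in about one page, for the same algorithm, the same weights and arbitrary pivots. One averaging inequality handles both outcomes of the rounding test, and one count of edges handles the size bound. The proof uses no outside result. It also recovers the finer two-term bound behind the factor nine, and shows that this bound requires only one piece of each oversized cluster to have full size.
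\end{abstract}

\section{Introduction}

Searching for cancer driver pathways leads to a clustering problem in which the evidence concerns pairs of genes and only small clusters are informative. Hou et al.~\cite{Hou} modeled this task as correlation clustering~\cite{BBC} with a bound on cluster sizes. Their method, C$^3$, solves a linear program (LP) that ignores the bound, rounds the solution, and breaks up the clusters that are too large. Their main theorem states that this procedure is a $9$-approximation.

The rounding step is due to Charikar, Guruswami and Wirth~\cite{CGW}. Puleo and Milenkovic~\cite{PM} extended it to the weights considered here, and obtained a ratio of about $6.275$ from a different LP, which includes the size bound. Recently, Ma et al.~\cite{Ma} reached an expected ratio of $1.7537+\epsilon$ on unweighted instances. They also showed that, on such instances, breaking up the large clusters of any partition $\mathcal P$ gives cost at most $2\cost(\mathcal P)$ plus the size-bounded optimum.

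These results do not contain the guarantee for C$^3$. The better ratios belong to other algorithms, and inserting the rounding factor $7$ of C$^3$ into the last bound gives $15$. The only direct proof we know is the original one, a charging argument of several pages. We replace it with a short computation.

Section~\ref{sec:approach} explains the idea and compares it with the closest earlier arguments. Section~\ref{sec:methods} specifies the problem and the algorithm, Section~\ref{sec:results} states the theorem, and Section~\ref{sec:discussion} concludes. The complete proof is in the Supplement.

\section{Approach}\label{sec:approach}

Each iteration of the algorithm removes a block of vertices, which is either a pivot alone or the ball of radius $2/7$ around it. We compare the block with the remaining vertices that lie within distance $1/2$ of the pivot. Whichever block was chosen, those vertices are on average at least $1/7$ farther from the pivot than the block is. Within radius $1/2$, the LP pays for an edge at least the difference between the distances of its ends from the pivot. Averaging this inequality pays for the edges from the block to those vertices, and every other edge leaving the block is long enough to pay for itself.

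For the size bound, suppose that a block has $b$ vertices, which is $m$ too many. The algorithm keeps all but $m$ of them with the pivot, so it cuts at most $mb$ edges of the block. Any admissible clustering separates each vertex of the block from at least $m$ others in it, so it cuts at least $mb/2$.

The closest arguments are those of~\cite{CGW,PM,Hou}, and we borrow from them. Using the triangle inequality through the pivot, separating near from far vertices, and averaging over the ball all come from~\cite{CGW}. The use of the weight constraints follows~\cite{PM}. The comparison with a bounded-degree subgraph, by summing over vertices, is from~\cite{Hou}. Two things are done differently here.
\begin{itemize}
\item All three papers analyze singleton and nonsingleton blocks separately. For the latter, the weighted proofs~\cite{PM,Hou} derive a weight-dependent linear lower bound for each outside vertex and check it at both ends of an interval. Cutting off at radius $1/2$ replaces both analyses with a single sum, bounded below by an expression free of weights.
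\item To pay for splitting, \cite{Hou} defines an excess weight at each vertex, proves a lemma about it, and distributes charges between edges and a global bank. The unweighted argument of~\cite{Ma} instead identifies the best possible split by repeated exchanges. The count above needs neither device.
\end{itemize}

\section{Methods}\label{sec:methods}

\subsection{Clustering Weights}

Let $G=(V,E)$ be a complete graph and let $K\ge0$ be an integer. Each edge $e$ has nonnegative weights $w^+_e$ and $w^-_e$ such that
\begin{itemize}
\item $w^+_e\le 1$, and
\item $w^+_e+w^-_e\ge 1$.
\end{itemize}
No upper bound is placed on $w^-_e$. A \emph{clustering} $\cee$ is a partition of $V$, and it \emph{cuts} the edges whose ends lie in different parts. A cut edge $e$ costs $w^+_e$, an uncut edge costs $w^-_e$, and $\cost(\cee)$ is the total. A clustering is \emph{admissible} if no part has more than $K+1$ vertices. We write $\OPT$ for the least cost of an admissible clustering.

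\subsection{Clustering Algorithm}

Call $x\in[0,1]^E$ \emph{feasible} if $x_{vz}\le x_{uv}+x_{uz}$ for all $u,v,z\in V$, where $x_{uu}=0$. Put
\[
\ell_e=w^+_ex_e+w^-_e(1-x_e),\qquad \cost(x)=\sum_{e\in E}\ell_e .
\]
For $F\subseteq E$, the symbols $\ell(F)$, $w^+(F)$ and $w^-(F)$ denote sums over $F$. The LP minimizes $\cost(x)$ over feasible $x$. The C$^3$ method passes an optimal solution to Algorithm~\ref{alg}. This is Algorithm~1 of~\cite{Hou}, restated so that the block $B$ removed in each iteration has a name.

\begin{algorithm}[ht]
\caption{Rounding of $x$ with radius $\alpha$ and size parameter $K$}
\label{alg}
\begin{algorithmic}
\STATE $S\gets V$.
\WHILE{$S\ne\emptyset$}
\STATE Choose any pivot $u\in S$ and set $T\gets\{v\in S\setminus\{u\}: x_{uv}\le\alpha\}$.
\STATE \emph{Test:} if $\sum_{v\in T}x_{uv}\ge\alpha|T|/2$, set $B\gets\{u\}$; otherwise set $B\gets\{u\}\cup T$.
\IF{$|B|\le K+1$}
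\STATE Make $B$ a cluster.
\ELSE
\STATE Divide $B$ in any way into clusters $T_0,\dots,T_p$ with $u\in T_0$, $|T_i|=K+1$ for $i<p$, and $|T_p|\le K+1$.
\ENDIF
\STATE $S\gets S\setminus B$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Results}\label{sec:results}

The output of Algorithm~\ref{alg} is admissible by construction. Its cost is bounded as follows.

\begin{theorem}[Hou et al.~\cite{Hou}]\label{thm}
Let $x$ be feasible, and let $\cee$ be any output of Algorithm~\ref{alg} with $\alpha=2/7$. If $Y\subseteq E$ contains all but at most $K$ of the edges at each vertex, then
\begin{equation}\label{eq:main}
\cost(\cee)\le 7\cost(x)+2w^+(Y).
\end{equation}
In particular, if $x$ is an optimal LP solution, then $\cost(\cee)\le 9\,\OPT$.
\end{theorem}

Minimizing over $Y$ turns~\eqref{eq:main} into the bound written $7C_1+2C_2$ in~\cite{Hou}. The statement therefore includes both the approximation ratio and the finer estimate from which it was derived.

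\section{Discussion and Conclusion}\label{sec:discussion}

The guarantee for C$^3$ rests on a gap between two mean distances and on a count of edges. The count uses only that the pivot's cluster $T_0$ has full size. Hence Theorem~\ref{thm} remains true when $B\setminus T_0$ is divided into clusters of any sizes up to $K+1$. The leftover genes may, for instance, be grouped by biological criteria without losing the factor $9$. The splitting arguments of~\cite{Hou,Ma} do not give this freedom, since both use that all pieces but one are full.

\newpage
\section*{Supplement -- Proof of the Performance Guarantee}

\begin{observation}\label{obs}
If $x$ is feasible, $vz$ is an edge and $u$ is a vertex with $x_{uz}\le 1/2$, then $\ell_{vz}\ge x_{uz}-x_{uv}$.
\end{observation}
\begin{proof}
By $w^+_{vz}+w^-_{vz}\ge1$ and the triangle inequality,
\[
\ell_{vz}\ge\min\{x_{vz},\,1-x_{vz}\}\ge\min\{x_{uz},\,1-x_{uz}\}-x_{uv}=x_{uz}-x_{uv}.\qedhere
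\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix an iteration, with current set $S$, pivot $u$ and block $B$. It \emph{settles} the edges that have both ends in $S$ and at least one end in $B$. Note that $x_{uv}\le2/7$ for all $v\in B$. Put
\[
N=\{z\in S\setminus B: x_{uz}\le 1/2\}.
\]
The settled edges fall into three classes.

\medskip
\textbf{Edges from $B$ to $N$.} Assume $N\neq\emptyset$, and let $\mu_B$ and $\mu_N$ be the means of $x_{uv}$ over $v\in B$ and over $v\in N$. If the test holds, then $\mu_B=0$, and $\mu_N\ge1/7$ because $N$ consists of $T$ and of vertices farther than $2/7$ from $u$. If it fails, then $\mu_B\le1/7$ and $\mu_N\ge2/7$. Either way, Observation~\ref{obs} gives
\[
\sum_{v\in B}\sum_{z\in N}\ell_{vz}\ \ge\ |B||N|(\mu_N-\mu_B)\ \ge\ \frac{|B||N|}{7}.
\]
These $|B||N|$ edges are cut and cost at most $1$ each, so their total cost is at most $7$ times this sum.

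\medskip
\textbf{Edges from $B$ to $S\setminus(B\cup N)$.} Such an edge $vz$, with $v\in B$, has $x_{vz}\ge x_{uz}-x_{uv}>\frac12-\frac27>\frac17$. It therefore costs $w^+_{vz}\le7\ell_{vz}$.

\medskip
\textbf{Edges inside $B$.} Let $I$ be the set of these edges, and let $m=\max\{0,|B|-K-1\}$. Every cut edge of $I$ meets one of the $m$ vertices of $B$ outside the pivot's cluster, so at most $m|B|$ edges of $I$ are cut. Every vertex of $B$ meets at least $m$ edges of $Y\cap I$, so $m|B|\le2|Y\cap I|$. Hence the edges of $I$ cost at most
\begin{equation}\label{eq:inside}
w^-(I)+2|Y\cap I|\ \le\ 3w^-(I)+2w^+(Y\cap I)\ \le\ 7\ell(I)+2w^+(Y\cap I).
\end{equation}
The first inequality uses $1\le w^+_e+w^-_e$. The second uses $x_e\le4/7$ for $e\in I$, which gives $\ell_e\ge\frac37w^-_e$.

\medskip
Each edge of $G$ is settled in exactly one iteration, so adding these bounds proves~\eqref{eq:main}.

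Finally, let $x$ be optimal, and let $Y$ be the set of edges cut by an optimal admissible clustering. Then $Y$ omits at most $K$ edges at each vertex, and $w^+(Y)\le\OPT$. The indicator vector of $Y$ is feasible and has cost $\OPT$, so $\cost(x)\le\OPT$. Now~\eqref{eq:main} gives $\cost(\cee)\le9\,\OPT$.
\end{proof}

We close with two remarks, which the proof above does not need.

\medskip
\textbf{Sharpness of the coefficients.} Neither coefficient in~\eqref{eq:main} can be replaced by a smaller constant. Let $w^+_e=1$ and $w^-_e=0$ on all edges. For two vertices with $x_e=1/7$, $K=1$ and $Y=\emptyset$, the algorithm pays $1=7\cost(x)$. For $K+2$ vertices with $K$ even, $x=0$ and $Y$ a perfect matching, it pays $K+1$, while $\cost(x)=0$ and $2w^+(Y)=K+2$.

\medskip
\textbf{Lowering the ratio.} The ratio to $\OPT$ can be improved at the price of one outside result. Lemma~1 of Ma et al.~\cite{Ma} implies that, among the partitions of a set into parts of size at most $K+1$, those with at most one smaller part cut the fewest pairs. So when $Y$ is the cut set of an optimal admissible clustering, Algorithm~\ref{alg} cuts at most $|Y\cap I|$ edges of $I$. In place of~\eqref{eq:inside}, the edges of $I$ then cost at most $2w^-(I)+w^+(Y\cap I)$, which yields $\cost(\cee)\le7\cost(x)+\OPT$. Thus C$^3$, unchanged, is an $8$-approximation.

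\end{document}
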